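\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}

\title{The Fast Greedy Algorithm for the Airplane Refueling Problem\\
Has a $0.9$-Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive greedy algorithm for the Airplane Refueling Problem
(ARP). Lomachenko and Enikeev proved that it attains $9/20$ of the optimum,
and later raised this factor to $1/2$. We prove that it attains $9/10$ of the
optimum, for arbitrary positive processing times and weights and for every way
of breaking ties. We also give instances on which it attains less than $0.957$
of the optimum. The exact worst-case ratio, which remains undetermined,
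therefore lies between $0.9$ and $0.957$. Together with the known convex-hull
implementation of the rule, our analysis gives a $0.9$-approximation for ARP
in $O(n\log n)$ time and $O(n)$ space in the real-RAM model.
\end{abstract}

\noindent\textbf{Keywords:} airplane refueling problem, single-machine
scheduling, greedy algorithms, worst-case analysis

\section{Introduction}

In the Airplane Refueling Problem (ARP), which originates in a puzzle of Gamow
and Stern~\cite{GS58}, aircraft share fuel in flight and leave the formation
one at a time, so that the last one travels as far as possible. The problem is
usually stated in the language of single-machine scheduling. There are $n$
jobs. Job $j$ has a processing time $p_j>0$, the consumption rate of an
aircraft, and a weight $w_j>0$, its tank volume.\footnote{Zero weights may be
allowed. Such jobs come last in the greedy order and in some optimal order, so
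deleting them changes neither value.} If the jobs are processed from time $0$
in the order $\pi$, and $C_j^\pi$ is the completion time of job $j$, the range
of the fleet is
$$F(\pi)=\sum_{j=1}^n\frac{w_j}{C_j^\pi}.$$
We write $\OPT=\max_\pi F(\pi)$.

Harks~\cite{Harks26} recently showed that computing $\OPT$ is NP-hard. Gamzu
and Segev~\cite{GS19} gave a polynomial-time approximation scheme. Because it
relies on extensive enumeration, they also gave a $1/12$-approximation running
in time $O(n\log C)$, where $C=\sum_jp_j/\min_jp_j$.

This paper concerns a different fast algorithm. When the jobs already chosen
have total processing time $S$, it chooses a remaining job of largest priority
$$\phi_j(S)=\frac{w_j}{p_j(S+p_j)}.$$
The priority appears in the exact algorithm of Li et al.~\cite{Li19}. Let $G$
be the value of the resulting schedule. Lomachenko and Enikeev~\cite{LE26a}
proved that $G\ge\frac9{20}\OPT$ and implemented the rule in $O(n\log n)$
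time. A revised version of their paper~\cite{LE26b} uses an exchange argument
to obtain
$$G\ge\frac12\OPT.$$
As far as we know, this is the best previous guarantee for the rule. The
smallest ratio in the experiments of~\cite{LE26b} exceeds $0.99$, and that
paper asks for the worst-case constant and whether it is close to one.

Nearly exact answers are known for related minimization problems. H\"ohn and
Jacobs~\cite{HJ15} determined the ratio of Smith's rule for convex and for
concave costs. Schulz and Udwani~\cite{SU19} obtained a $1.0604$-approximation
for robust appointment scheduling with a common underutilization cost. Exact
solution of the latter problem is equivalent to that of ARP~\cite{GmS26}, but
the equivalence does not preserve approximation ratios.

We prove that every instance satisfies
$$G\ge\frac9{10}\OPT,$$
however ties are broken. In the other direction, we construct a sequence of
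instances along which
$$\limsup\frac{G}{\OPT}\le\frac{2200}{2301}<0.957.$$
Thus the worst-case loss of the greedy algorithm is at most $10\%$ and more
than $4.3\%$.

The proof replaces the contribution of each job by the integral of a density
over its processing interval. This is a familiar device: see the cost
densities of Lawler and Sivazlian~\cite{LS78}, the mean busy times of Goemans
et al.~\cite{GQSSW02}, and the transportation bounds studied by Pan and
Shi~\cite{PS07}. As in~\cite{LE26a}, we also use that the selected priorities
are nonincreasing and that each of them bounds the weights of all later jobs.
The new step is a decomposition of the densities into layers. Each layer is
carried by a block of consecutive greedy jobs, and after an affine change of
time every layer has the same density $(z-1)/z^2$. This reduces the comparison
with an optimal schedule to an inequality for one fixed function, followed by
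a charging argument between neighboring jobs.

\section{Adjacent-Interchange Criterion}

The priority $\phi$ comes from a known identity~\cite{Li19,LE26a}. If the jobs
preceding an adjacent pair $a,b$ have total processing time $S$, then
$$F(\ldots,a,b,\ldots)-F(\ldots,b,a,\ldots)
=\frac{p_ap_b}{S+p_a+p_b}\bigl(\phi_a(S)-\phi_b(S)\bigr).$$
Hence no adjacent interchange improves a greedy schedule.

This property alone gives no constant guarantee. Take two jobs with $p=w=1$,
followed by $m$ jobs with $p=1/m$ and $w=1/(2m)$. At time $1$ a unit job has
priority $1/2$ and a short job has smaller priority, so no adjacent
interchange improves this order. Its value is at most $7/4$, whereas putting
the short jobs first earns at least $\frac12\sum_{k=1}^m1/k$. The analysis
must therefore also use comparisons between nonadjacent jobs.

\section{The Greedy Algorithm}

The algorithm starts with $S=0$. While jobs remain, it appends a remaining job
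$j$ that maximizes $\phi_j(S)$ and adds $p_j$ to $S$. Ties are broken
arbitrarily.

Fix an output $\pi^G$ and number the jobs $1,\dots,n$ in this order. Let $S_j$
and $C_j=S_j+p_j$ be the starting and completion times in $\pi^G$, and put
$$q_j=\phi_j(S_j),\qquad G_j=\frac{w_j}{C_j}=q_jp_j,\qquad
u_j=\frac{S_j}{p_j},\qquad x_j=\frac{p_j}{C_j}=\frac1{1+u_j}.$$
Thus $G=\sum_jG_j$. For $i\le j$, job $j$ was available when $i$ was chosen,
so $q_i\ge\phi_j(S_i)\ge\phi_j(S_j)$. In other words,
\begin{equation}
q_i\ge q_j\qquad\text{and}\qquad
q_i(S_i+p_j)\ge\frac{w_j}{p_j}=q_j(S_j+p_j)\qquad(i\le j).
\label{eq:greedy}
\end{equation}

For a parameter $\ell\ge0$, called the \emph{level}, define
$$D_j(\ell)=\min_{i\le j}\,q_i(S_i+\ell).$$
This is the largest ratio of weight to processing time that a job of length
$\ell$ could have without beating one of the first $j$ greedy choices. The
function $D_j$ is continuous and piecewise linear. Since $S_1=0$, and by
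\eqref{eq:greedy},
\begin{equation}
D_j(0)=0,\qquad D_j(p_j)=w_j/p_j.
\label{eq:ends}
\end{equation}

Call $j$ an \emph{anchor} at level $\ell$ if $D_j(\ell)=q_j(S_j+\ell)$. By
\eqref{eq:greedy}, each difference $q_i(S_i+\ell)-q_j(S_j+\ell)$ with $i\le j$
is nondecreasing in $\ell$ and nonnegative at $\ell=p_j$. Hence there is a
number $\lambda_j\in[0,p_j]$ such that
$$j\text{ is an anchor at level }\ell\iff\ell\ge\lambda_j.$$
In particular, $\lambda_1=0$.

Given $\ell>0$, cut the sequence $1,\dots,n$ immediately before every anchor.
From each piece, delete its anchor $a$ if $p_a\le\ell$. If the remainder of
the piece is nonempty, we call it a \emph{block} at level $\ell$. We call $a$
the anchor of this block whether or not it was deleted.

\begin{lemma}[Block structure]\label{lem:blocks}
The blocks at level $\ell$ partition $\{j:p_j>\ell\}$. A block with anchor $a$
consists of consecutive jobs. Its first job is $a$ if $\ell<p_a$, and is $a+1$
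otherwise. Every job $j$ of the block satisfies $D_j(\ell)=q_a(S_a+\ell)$.
\end{lemma}

\begin{proof}
A job $j$ that is not an anchor has $p_j\ge\lambda_j>\ell$. So the deleted
jobs are exactly those with $p_j\le\ell$, which gives the assertions about the
shape of the blocks. Such a job also has $D_j(\ell)=D_{j-1}(\ell)$, and the
last assertion follows by induction along the piece.
\end{proof}

The blocks and their anchors change only at the finitely many levels
$\lambda_j$ and $p_j$.

\section{Approximation Guarantee}

Throughout this section $\gamma=5/8$, and $\pi^*$ is an optimal schedule.
Decimal constants are exact unless they are followed by dots or are said to be
rounded. We write $y^+=\max\{y,0\}$.

We first pass to an integral objective. Let
$I_j^\pi=[C_j^\pi-p_j,C_j^\pi]$ and define
$$\widetilde F(\pi)=\sum_j\int_{I_j^\pi}\frac{w_j/p_j}{t+\gamma p_j}\,dt,
\qquad
h(x)=\frac1x\ln\frac{8+5x}{8-3x}=\int_{-3/8}^{5/8}\frac{ds}{1+sx},$$
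with $h(0)=1$. The second formula shows that $h$ is convex on $[0,1]$.

\begin{lemma}[Smoothing]\label{lem:smooth}
We have $\OPT\le\frac{21}{20}\widetilde F(\pi^*)$ and
$\widetilde F(\pi^G)=\sum_jh(x_j)G_j$.
\end{lemma}

\begin{proof}
Integration gives
$\widetilde F(\pi)=\sum_jh(p_j/C_j^\pi)\,w_j/C_j^\pi$. It therefore suffices
to prove $h\ge20/21$ on $(0,1]$. The function
$\psi(x)=\frac{21}{20}xh(x)-x$ satisfies
$$\psi'(x)=\frac{(15x-4)(5x-4)}{5(8+5x)(8-3x)}.$$
Its minimum on $[0,1]$ is thus at $0$ or at $4/5$. We have $\psi(0)=0$ and
$\psi(4/5)=\frac{21}{20}\ln\frac{15}7-\frac45=0.0002\ldots>0$.
\end{proof}

Next we decompose $\widetilde F$ over levels and blocks. For $z>0$ put
$$g(z)=\frac{z-1}{z^2},\qquad \Gamma(z)=\ln z+\frac1z,$$
so that $\Gamma'=g$. The function $g$ increases on $(0,2]$, decreases on
$[2,\infty)$, and has maximum $1/4$. For a block $B$ with anchor $a$ at level
$\ell$, let $Z^\pi(B,\ell)\subset(0,\infty)$ be the image of
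$\bigcup_{j\in B}I_j^\pi$ under the affine map
\begin{equation}
t\mapsto z=\frac{t+\gamma\ell}{\gamma(S_a+\ell)}.
\label{eq:map}
\end{equation}
The measure of this set does not depend on $\pi$.

\begin{lemma}[Decomposition]\label{lem:decomp}
For every schedule $\pi$,
$$\widetilde F(\pi)=\int_0^\infty\sum_{B}q_{a(B)}
\int_{Z^\pi(B,\ell)}g(z)\,dz\,d\ell,$$
where $B$ ranges over the blocks at level $\ell$, and $a(B)$ is the anchor of
$B$. The integrals converge absolutely.
\end{lemma}

\begin{proof}
For $0<\ell<p_j$, let $a=a(j,\ell)$ be the anchor of the block containing $j$.
By Lemma~\ref{lem:blocks}, the index $a$ attains the minimum defining
$D_j(\ell)$. Hence $D_j'(\ell)=q_a$ wherever $D_j$ is differentiable. For
$t>0$, equation \eqref{eq:ends} gives
$$\frac{w_j/p_j}{t+\gamma p_j}
=\int_0^{p_j}\frac{\partial}{\partial\ell}\,
\frac{D_j(\ell)}{t+\gamma\ell}\,d\ell
=\int_0^{p_j}q_a\frac{t-\gamma S_a}{(t+\gamma\ell)^2}\,d\ell.$$
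Since $0\le D_j'\le q_1$ and $0\le D_j(\ell)\le q_1\ell$, the integrand has
absolute value at most $2q_1/(t+\gamma\ell)$. This bound is integrable over
$I_j^\pi\times(0,p_j)$. We may therefore integrate over $t\in I_j^\pi$,
interchange the integrals, and sum over $j$, grouping the jobs into blocks.
Finally, the substitution \eqref{eq:map} turns
$(t-\gamma S_a)(t+\gamma\ell)^{-2}\,dt$ into $g(z)\,dz$.
\end{proof}

The jobs of a block are consecutive in the greedy schedule, so
$Z^{\pi^G}(B,\ell)$ is an interval $[z_1,z_2]$. Let $a$ be the anchor and $b$
the first job of $B$. Then
\begin{equation}
z_1=\theta\zeta,\qquad\text{where}\quad
\theta=\frac{S_b+\ell}{S_a+\ell}\ge1,\qquad
\zeta=1.6-0.6\,\frac{\ell}{S_b+\ell}.
\label{eq:z1}
\end{equation}
From $\ell<p_b$ and $q_a(S_a+\ell)=D_b(\ell)\le q_b(S_b+\ell)$ we obtain
\begin{equation}
1\le1.6-0.6x_b\le\zeta\le1.6,\qquad q_a\le\theta q_b.
\label{eq:zeta}
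\end{equation}
If $b=a$, then $z_1\le1.6$. If $b=a+1$, then $S_b=S_a+p_a\le S_a+\ell$, and
\eqref{eq:map} gives $z_1\le1/\gamma+1$. In both cases $1\le z_1\le2.6$.

We now bound what another schedule can gain on one block. For $1\le z\le1.7$
let
$$Y(z)=\int_z^{1.7}\Bigl(\frac14-\frac{21}{20}g(s)\Bigr)^+ds.$$
The integrand is nonincreasing and vanishes from
$\bar z=(21-\sqrt{21})/10=1.64174\ldots$ onward. Thus $Y$ is nonnegative,
nonincreasing and convex, and
\begin{equation}
Y(z)=\frac{\bar z-z}4-\frac{21}{20}\bigl(\Gamma(\bar z)-\Gamma(z)\bigr)
\qquad(1\le z\le\bar z).
\label{eq:Y}
\end{equation}
Monotonicity of the integrand also gives $Y(z)\le0.7\,|Y'(z)|\le z|Y'(z)|$.
Hence $zY(z)$ is nonincreasing as well.

\begin{lemma}[Gain on one block]\label{lem:interval}
Let $1\le z_1\le2.6$ and $z_2>z_1$. Let $Z\subset(0,\infty)$ be a finite union
of compact intervals, of measure $z_2-z_1$, and put
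$$E=\int_Zg(z)\,dz-\frac{21}{20}\int_{z_1}^{z_2}g(z)\,dz.$$
\begin{enumerate}
\item[\textup{(a)}] If $z_1\le1.7$, then $E\le Y(z_1)$.
\item[\textup{(b)}] If $z_1\ge1.7$, then $E\le\frac{17}{80}(z_1-1.7)$.
\item[\textup{(c)}] If $z_1\le1.7$ and $z_2\ge3.68$, or if
$1.12\le z_1\le1.7$ and $z_2\ge2.9$, then $E\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $z_2\le2$. Since $g\le1/4$, we have
$E\le\int_{z_1}^{z_2}(\frac14-\frac{21}{20}g)$, and the integrand is negative
on $[1.7,2]$. This proves (a) and (b), while (c) does not apply.

Now let $z_2>2$, and put $v=1/z_2<1/2$ and $\mu=g(z_2)=v(1-v)$. The difference
$g(z)-\mu=(1/z-v)(1-v-1/z)$ is nonnegative exactly on $[1/(1-v),z_2]$. Hence
$$\int_Zg\le\mu(z_2-z_1)+\int_{1/(1-v)}^{z_2}(g-\mu).$$
Evaluating the integrals yields $E\le\Xi(z_1,v)$, where
$$\Xi(z,v)=\frac{21}{20}\Gamma(z)-zv(1-v)+\ln(1-v)+2v-1+\frac{\ln v-v}{20}.$$
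The partial derivatives are
\begin{equation}
\Xi_z=\frac{21}{20}g(z)-v(1-v),\qquad
\Xi_v=(1-2v)\Bigl(\frac1{1-v}-z\Bigr)+\frac{1-v}{20v}.
\label{eq:partials}
\end{equation}

We claim that
\begin{equation}
\Xi(1.7,v)\le0\qquad(0<v\le1/2).
\label{eq:claim}
\end{equation}
We have $20v(1-v)\,\Xi_v(1.7,v)=1-16v+63v^2-68v^3$. At $v=0,\,0.1,\,0.5,\,1$
this cubic takes the values $1,\,-0.038,\,0.25,\,-20$, so it has exactly one
root between each two consecutive points of this list. Thus $\Xi(1.7,\cdot)$
first decreases and then increases on $[0.1,0.5]$. At the endpoints,
$$\Xi(1.7,0.1)=-0.00368\ldots,\qquad\Xi(1.7,0.5)=-0.00299\ldots.$$
On $(0,0.1]$ we have $\Xi_{vv}(1.7,v)=3.4-(1-v)^{-2}-1/(20v^2)<0$. The tangent
at $v=0.1$, whose slope is $-0.038/1.8$, therefore gives
$\Xi(1.7,v)\le-0.0036+0.0022<0$ on this interval. This proves
\eqref{eq:claim}.

(a) By \eqref{eq:partials}, \eqref{eq:claim} and $\mu\le1/4$,
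$$\Xi(z_1,v)\le\int_{z_1}^{1.7}\Bigl(\mu-\frac{21}{20}g\Bigr)\le Y(z_1).$$

(b) Since $\Xi_z\le\frac{21}{80}-\mu$,
$$\Xi(z_1,v)-\frac{17}{80}(z_1-1.7)
\le\Xi(1.7,v)+(z_1-1.7)\Bigl(\frac1{20}-\mu\Bigr).$$
For $\mu\ge1/20$, the right-hand side is nonpositive by \eqref{eq:claim}. For
$\mu<1/20$, we have $v<1/14$. We use $z_1-1.7\le0.9$,
$\frac{21}{20}\Gamma(1.7)<1.17481$ and $\ln(1-v)\le-v-v^2/2$ to bound the
right-hand side by
$$0.21981-1.65v+2.1v^2+\frac{\ln v}{20}
\le0.21981-1.5v+\frac{\ln v}{20}
\le0.21981-\frac{1+\ln30}{20}.$$
This is negative, because $(1+\ln30)/20=0.22005\ldots$.

(c) For $1\le z\le1.12$ we have $\Xi_v>0$. Indeed, the first term of $\Xi_v$
in \eqref{eq:partials} is nonnegative if $v\ge1/9$. If $v<1/9$, that term is
at least $-0.12$ and the second term exceeds $0.4$. Moreover,
$$\Xi(1,1/3.68)=-0.00024\ldots,\qquad\Xi(1.12,1/2.9)=-0.00021\ldots.$$
So $\Xi(1,v)\le0$ when $z_2\ge3.68$, and $\Xi(1.12,v)\le0$ when $z_2\ge2.9$.
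By \eqref{eq:partials}, the function $\Xi(\cdot,v)$ is convex on $[1,1.7]$.
Both assertions now follow from \eqref{eq:claim}.
\end{proof}

For each block $B$ at level $\ell$, let $E(B,\ell)$ be the quantity of
Lemma~\ref{lem:interval} with $[z_1,z_2]=Z^{\pi^G}(B,\ell)$ and
$Z=Z^{\pi^*}(B,\ell)$. Lemmas~\ref{lem:smooth} and~\ref{lem:decomp} give
$$\OPT\le\frac{441}{400}\sum_jh(x_j)G_j
+\frac{21}{20}\int_0^\infty\sum_Bq_{a(B)}E(B,\ell)\,d\ell.$$
We distribute the last term, including its factor $21/20$, among the jobs. Let
$U_j$ be the part contributed by blocks with $z_1\le1.7$ whose \emph{first
job} is $j$. Let $V_j$ be the part contributed by blocks with $z_1>1.7$ whose
\emph{anchor} is $j$. Every block is counted once, so
\begin{equation}
\OPT\le\sum_j\Bigl(\frac{441}{400}h(x_j)G_j+U_j+V_j\Bigr).
\label{eq:master}
\end{equation}

A block contributing to $V_j$ has $z_1>1.6$, so it starts with $j+1$. Its
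level therefore satisfies $p_j\le\ell<\lambda_{j+1}$. Writing $\ell=sp_j$, we
find from \eqref{eq:map} that
\begin{equation}
z_1=1+\frac{1.6+0.6u_j}{u_j+s}.
\label{eq:z1s}
\end{equation}
This exceeds $1.7$ exactly when $s<(16-u_j)/7$. For $j<n$ define
$$r_j=\min\Bigl\{\frac{\lambda_{j+1}}{p_j},\ \frac{16-u_j}7\Bigr\},$$
and call $j$ \emph{critical} if $j<n$ and $r_j>1$. If $j$ is not critical,
then $V_j=0$. If $j$ is critical, then
\begin{equation}
p_j<r_jp_j\le\lambda_{j+1}\le p_{j+1}.
\label{eq:critical}
\end{equation}

\begin{lemma}[Charge to the first job]\label{lem:U}
Every job satisfies $U_j\le\frac{21}{20}Y(1.6-0.6x_j)\,G_j$. If $j$ is
critical and $u_j<1$, then $U_j\le0$.
\end{lemma}

\begin{proof}
Job $j$ is the first job of at most one block at each level $\ell<p_j$, and of
no block at other levels. Consider such a block, with anchor $a$ and
$z_1\le1.7$. Lemma~\ref{lem:interval}(a), relations \eqref{eq:z1} and
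\eqref{eq:zeta}, and the monotonicity of $zY(z)$ and of $Y$ give
$$q_aE\le q_j\,\theta Y(\theta\zeta)\le q_jY(\zeta)\le q_jY(1.6-0.6x_j).$$
Integration over $\ell<p_j$ proves the first assertion.

Suppose that $j$ is critical and $u_j<1$, so that $x_j>1/2$. By
\eqref{eq:critical}, job $j+1$ is not an anchor at any level $\ell<p_j$. It
therefore lies in the same block as $j$. Also $C_{j+1}\ge S_j+2p_j$. Using
$S_a\le S_j$, we obtain
$$z_2\ge\frac{S_j+2p_j+\gamma\ell}{\gamma(S_j+\ell)}
=1+\frac{0.6S_j+3.2p_j}{S_j+\ell}\ge1.6+2.6x_j.$$
If $x_j\ge0.8$, then $z_2\ge3.68$. Otherwise $z_2\ge2.9$ and
$z_1\ge1.6-0.6x_j\ge1.12$. In both cases $E\le0$ by
Lemma~\ref{lem:interval}(c).
\end{proof}

The quantity $V_j$ can be too large to be paid from $G_j$ alone. But a
critical job has a longer successor whose priority cannot be small, and we
pass part of the charge to that successor. Define
$$T_j=0.036\,\min\{1,2x_j\}\,q_{j+1}r_jp_j\qquad\text{if $j$ is critical},$$
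and $T_j=0$ otherwise. Also set $T_0=0$, and note that $T_n=0$. Let
$$\beta(u)=0.036\,\min\Bigl\{\frac{16u}7,\,1,\,\frac2u\Bigr\},
\qquad\beta(0)=0.$$

\begin{lemma}[Charge to the anchor and its successor]\label{lem:V}
Every job satisfies $T_{j-1}\le\beta(u_j)G_j$. If $j$ is critical, then
$$V_j-T_j\le
\begin{cases}
0,&u_j\ge1,\\
\bigl(0.053-\beta(u_j)\bigr)G_j,&u_j<1.
\end{cases}$$
\end{lemma}

\begin{proof}
For the first assertion we may assume that $j-1$ is critical. By
\eqref{eq:critical}, $r_{j-1}\le16/7$ and $p_{j-1}\le S_j$,
$$r_{j-1}p_{j-1}\le\min\{1,16u_j/7\}\,p_j,\qquad
x_{j-1}=\frac{p_{j-1}}{S_j}\le\frac1{u_j}.$$
Substitution into the definition of $T_{j-1}$ gives
$T_{j-1}\le\beta(u_j)G_j$.

Now let $j$ be critical, and write $u,x,r$ for $u_j,x_j,r_j$. Since
$\frac{21}{20}\cdot\frac{17}{80}<0.225$, Lemma~\ref{lem:interval}(b) and
\eqref{eq:z1s} give
\begin{equation}
\frac{V_j}{G_j}\le0.225\int_1^r\frac{1.6-0.1u-0.7s}{u+s}\,ds,
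\label{eq:Vbound}
\end{equation}
and the integrand is nonnegative. For $p_j\le\ell<\lambda_{j+1}$ we have
$q_j(S_j+\ell)=D_{j+1}(\ell)\le q_{j+1}(S_{j+1}+\ell)$. Letting $\ell$
increase to $rp_j$ yields
\begin{equation}
\frac{T_j}{G_j}\ge0.036\,\min\{1,2x\}\,\frac{r(u+r)}{u+1+r}.
\label{eq:Tbound}
\end{equation}

\emph{Case $u\ge1$.} Put $\delta=r-1>0$. In \eqref{eq:Vbound} the denominator
is at least $1/x$, and the numerator is at most $1.5-0.7s$. Hence
$$V_j/G_j\le0.225\,x\,(0.8\delta-0.35\delta^2).$$
The fraction in \eqref{eq:Tbound} increases with $u$. Its value at $u=1$ is
$\delta+2/(3+\delta)$, which is at least $\delta+(5-\delta)/8$. Therefore
$$T_j/G_j\ge0.072\,x\,\frac{5+7\delta}8=0.225\,x\,(0.2+0.28\delta).$$
The polynomial $0.35\delta^2-0.52\delta+0.2$ has discriminant $-0.0096$, so it
is positive. Thus $V_j\le T_j$.

\emph{Case $u<1$.} Now $\min\{1,2x\}=1$. Since $r\le16/7$,
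$$\frac{r(u+r)}{u+1+r}=(r-1)+\frac{u+1}{u+1+r}\ge(r-1)+\frac{7u+7}{7u+23}.$$
Subtract \eqref{eq:Tbound} from \eqref{eq:Vbound}, writing
$0.036(r-1)=0.225\int_1^r0.16\,ds$. This gives $(V_j-T_j)/G_j\le\alpha(u)$,
where
$$\alpha(u)=0.225\int_1^\infty\Bigl(\frac{1.6-0.6s}{u+s}-0.26\Bigr)^+ds
-0.036\,\frac{7u+7}{7u+23}.$$
The integrand vanishes for $s\ge2$. For $1\le s\le2$ it is convex and
nonincreasing in $u$. The same is true of
$-\frac{7u+7}{7u+23}=\frac{16}{7u+23}-1$. Hence $\alpha$ is convex and
nonincreasing. For $0\le u\le1$ the integral equals $N\ln(N/K)-N+K$, with
$N=1.6+0.6u$ and $K=0.86(1+u)$. In particular,
$$\alpha(0)=0.0460\ldots,\qquad\alpha(7/16)=0.0169\ldots.$$
On $[0,7/16]$ the function $\beta$ increases linearly from $0$ to $0.036$. So
$\alpha+\beta$ is convex there, and it is below $0.053$ at both endpoints. On
$[7/16,1]$ the function $\beta$ is constant, so $\alpha+\beta$ is
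nonincreasing. Hence $\alpha(u)\le0.053-\beta(u)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every instance of ARP and every way of breaking ties, the greedy algorithm
satisfies
$$G\ge\frac9{10}\OPT.$$
\end{theorem}

\begin{proof}
Since $T_0=T_n=0$, inequality \eqref{eq:master} can be written as
$\OPT\le\sum_jK_j$, where
$$K_j=\frac{441}{400}h(x_j)G_j+U_j+(V_j-T_j)+T_{j-1}.$$
We show that $K_j\le\frac{10}9G_j$ for every $j$.

Suppose that $j$ is critical and $u_j<1$. Then $1/2<x_j\le1$, and convexity
gives
$$h(x_j)\le\max\{h(1/2),h(1)\}=2\ln\frac{21}{13}<0.95915.$$
By Lemmas~\ref{lem:U} and~\ref{lem:V},
$$K_j/G_j\le1.1025\cdot0.95915+0.053<1.1105<\frac{10}9.$$

For every other job, $V_j-T_j\le0$. The same two lemmas give
$K_j/G_j\le k(x_j)$, where
$$k(x)=\frac{441}{400}h(x)+\frac{21}{20}Y(1.6-0.6x)
+\beta\Bigl(\frac{1-x}x\Bigr),$$
extended continuously to $x=0$. The first two terms are convex on $[0,1]$. On
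the intervals $[0,\frac13]$, $[\frac13,\frac{16}{23}]$ and
$[\frac{16}{23},1]$, the third term equals
$$\frac{0.072\,x}{1-x},\qquad0.036,\qquad
0.036\cdot\frac{16}7\cdot\frac{1-x}x,$$
respectively. Thus $k$ is convex on each of these intervals, and only their
endpoints need to be checked. The following table uses \eqref{eq:Y}, with all
entries rounded up.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$x$&$\frac{441}{400}h(x)$&$\frac{21}{20}Y(1.6-0.6x)$&
$\beta\bigl(\frac{1-x}x\bigr)$&sum\\
\midrule
$0$    &$1.1025$&$0.0001$&$0$    &$1.1026$\\
$1/3$  &$1.0676$&$0.0039$&$0.036$&$1.1075$\\
$16/23$&$1.0513$&$0.0196$&$0.036$&$1.1069$\\
$1$    &$1.0535$&$0.0529$&$0$    &$1.1064$\\
\bottomrule
\end{tabular}
\end{center}
All four sums are less than $10/9$. Summing over the jobs gives
$\OPT\le\frac{10}9G$.
\end{proof}

\section{An Upper Bound on the Worst-Case Ratio}

Geometrically growing jobs show that Theorem~\ref{thm:main} cannot be improved
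by much.

\begin{theorem}\label{thm:upper}
There is a sequence of instances along which
$$\limsup\frac G{\OPT}\le\frac{2200}{2301}=0.9561\ldots$$
for every way of breaking ties.
\end{theorem}

\begin{proof}
Fix $m\ge1$. A job of type $k$ has processing time $2^{-k}$ and weight
$3^{-k}$. Take one job of each type $1,\dots,m$ and three jobs of type $0$.
The priority of type $k$ satisfies $1/\phi_k(S)=(3/2)^k(S+2^{-k})$, so
$$\phi_k(S)>\phi_{k-1}(S)\iff S<2^{-k}.$$
After the types $m,\dots,k+1$ have been processed, $S=2^{-k}-2^{-m}$, and
hence $\phi_k(S)>\dots>\phi_0(S)$. The greedy order is therefore
$m,m-1,\dots,1,0,0,0$. The first job of type $k$ contributes
$3^{-k}/(2^{1-k}-2^{-m})\le(2/3)^k$. By dominated convergence, as
$m\to\infty$,
$$G\to\frac12\sum_{k\ge0}\Bigl(\frac23\Bigr)^k+\frac13+\frac14=\frac{25}{12}.$$

For comparison, process the odd types from shortest to longest, then the three
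jobs of type $0$, and then all remaining jobs. A job of odd type $k$ completes
before $\frac432^{-k}$. The jobs of type $0$ complete before $5/3$, $8/3$ and
$11/3$. Every job completes before time $4$. Consequently,
$$\liminf_{m\to\infty}\OPT\ge
\frac34\sum_{k\text{ odd}}\Bigl(\frac23\Bigr)^k
+\frac35+\frac38+\frac3{11}+\frac14\sum_{i\ge1}9^{-i}=\frac{767}{352}.$$
The quotient of $25/12$ and $767/352$ is $2200/2301$.
\end{proof}

\section{An $O(n\log n)$ Implementation}

We have not changed the algorithm, so the implementation of Lomachenko and
Enikeev~\cite{LE26a,LE26b} applies. They represent job $j$ by the point
$(p_j/w_j,\,p_j^2/w_j)$, whose inner product with $(S,1)$ is $1/\phi_j(S)$. A
greedy step then consists of an extreme-point query and at most one deletion
in a planar convex hull. Using the data structure of Hershberger and
Suri~\cite{HS92}, they prove that a greedy schedule can be computed in
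$O(n\log n)$ time and $O(n)$ space in the real-RAM model.
Theorem~\ref{thm:main} holds for whichever maximizers the queries return,
which gives the following.

\begin{corollary}
In the real-RAM model, a schedule of value at least $\frac9{10}\OPT$ can be
computed in $O(n\log n)$ time and $O(n)$ space.
\end{corollary}

\section{Conclusions}

The worst-case ratio of the adaptive greedy rule for ARP, taken over all
instances, satisfies
$$\frac9{10}\le\inf\frac G{\OPT}\le\frac{2200}{2301}.$$
One run of the algorithm therefore locates the optimum in the interval
$[G,\frac{10}9G]$, where the previous analysis gave $[G,2G]$. The guarantee
also holds for block stacking without counterbalancing, through the
objective-preserving equivalence of Gmeiner and
Schulz~\cite[Theorem~9]{GmS26}.

The ratios above $0.99$ observed in~\cite{LE26b} do not persist in the worst
case. We do not claim that either of our two bounds is tight, and the exact
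constant remains open.

\end{document}
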